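\documentclass[10pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{latexsym}
\usepackage{stmaryrd}

\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{lem}[thm]{\bf Lemma}
\newtheorem{prop}[thm]{\bf Proposition}
\newtheorem{cor}[thm]{\bf Corollary}
\newtheorem{expl}[thm]{\bf Example}

\newcommand{\Mod}{\mathbf{Mod}}
\newcommand{\id}{\mathbf{id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\val}[1]{\llbracket #1 \rrbracket}
\newcommand{\ns}{\lesssim}
\newcommand{\nr}{\trianglelefteq}
\newcommand{\gp}{\vartriangleleft}
\newcommand{\mk}{\mathrm{mk}}
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\begin{document}

\title{\bf Stratified least fixed points, joins,\\ and nested simulations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The identities of the stratified least fixed point operation are those of
iteration theories, whatever the number of strata. We show that this changes
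when binary join is added. For stratified complete lattices whose suprema
preserve the preorderings, an identity involving the cartesian operations,
fixed points and join holds over $n$ strata iff its two sides, viewed as
regular processes, are $n$-nested simulation equivalent. It holds over
infinitely many strata iff the two sides are bisimilar. We also prove that,
relative to iteration theories, the valid identities have a finite equational
basis iff the number of strata is $1$, $2$ or infinite.
\end{abstract}

\section{Introduction}

In the infinite valued semantics of Rondogiannis and Wadge \cite{RW}, the
meaning of a logic program with negation is a least fixed point of a
non-monotonic function. \'Esik and Rondogiannis \cite{ER} isolated the
structure that makes this possible: a complete lattice with one preordering
for each `stratum' $\alpha<\kappa$, where $\kappa$ is a nonzero ordinal. These
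structures were investigated further in \cite{EsRep,CCR}. \'Esik \cite{Es}
proved that the resulting fixed point operation satisfies exactly the
identities of iteration theories \cite{BE}, some of which fail for the
well-founded fixed point \cite{CE}. Consequently, no identity in the cartesian
operations and the fixed point operation distinguishes the stratified least
fixed point from that of Knaster and Tarski, or one value of $\kappa$ from
another.

This language omits the most common way of putting two programs together,
namely their union. Semantically, union is binary join, and join is a morphism
in both of the cartesian closed categories $\Mod'_m$ and $\Mod'_c$ of
\cite{Es}. We therefore ask which identities hold when join is admitted, and
whether they depend on $\kappa$.

For monotonic functions, which is the case $\kappa=1$, the answer is known.
The valid identities are described by simulation equivalence of regular
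processes and have a finite basis relative to iteration theories
\cite{EsSup}. Bisimilarity of regular processes also has a finite relative
basis \cite{BET}. Between these two equivalences lie the $n$-nested simulation
equivalences of Groote and Vaandrager \cite{GV}. Our main results hold for
both $\Mod'_m$ and $\Mod'_c$ and are as follows.
\begin{itemize}
\item When $\kappa=n$ is finite, an identity is valid iff its two sides are
$n$-nested simulation equivalent. When $\kappa$ is infinite, it is valid iff
they are bisimilar. Every identity that fails can be refuted by finite logic
programs (Theorem~\ref{thm-main}).
\item Relative to iteration theories, the valid identities have a finite
equational basis iff $\kappa\leq 2$ or $\kappa$ is infinite
(Corollary~\ref{cor-basis}). For two strata, the only law needed beyond those
of bisimilarity is
$$\mu x.f(x)\ \leq\ \mu x.(f(x)\vee f(\bot)).$$
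For every finite $\kappa$, one additional implication suffices
(Corollary~\ref{cor-axioms}).
\end{itemize}

Two further earlier results are close to ours. Levy \cite{Levy} showed that a
recursive program can be obtained, up to bisimilarity, by taking least fixed
points successively along the hierarchy of nested similarities. The idea that
this hierarchy supports a stratified fixed point construction is thus due to
him. Our concern is the equational theory of the whole class of models. Aceto,
Fokkink, van Glabbeek and Ing\'olfsd\'ottir \cite{AFGI} proved that for
$n\geq 2$, $n$-nested simulation equivalence of finite trees has no finite
equational axiomatization. Their variables range over processes, whereas ours
also range over functions and objects, so that one of our identities has as
instances infinitely many of theirs. Our results show that this added strength
removes the obstruction for $n=2$, and that for $n\geq 3$ an obstruction
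remains in the presence of recursion.

Section~\ref{sec-models} collects what we need about models, and
Section~\ref{sec-graphs} translates terms into process graphs. The valid
identities are characterized in Section~\ref{sec-identities}.
Section~\ref{sec-two} gives the finite bases for one and two strata, and
Section~\ref{sec-three} proves that there is none for the other finite values
of $\kappa$.

\emph{Some notation.} We write $g\circ f$ for composition,
$\langle f,g\rangle$ for pairing and $\one$ for the terminal object. When
$f:A\times Y\to A$, we also write $\mu x.f(x,y)$ for $f^\dagger:Y\to A$. The
parameter $y$ is always allowed but usually suppressed.

\section{Stratified complete lattices with joins}
\label{sec-models}

Fix a nonzero ordinal $\kappa$. Let $(L,\leq)$ be a complete lattice with
preorderings $\sqsubseteq_\alpha$, $\alpha<\kappa$. Write $=_\alpha$ for the
equivalence induced by $\sqsubseteq_\alpha$, and put
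$(x]_\alpha=\{y: y=_\beta x \mbox{ for all } \beta<\alpha\}$. In this paper,
$L$ is called a \emph{model} if it satisfies the following axioms, numbered as
in \cite{Es}.

\emph{Ax1. If $\alpha<\beta<\kappa$ and $x\sqsubseteq_\beta y$, then
$x=_\alpha y$.}

\emph{Ax2. If $x=_\alpha y$ for every $\alpha<\kappa$, then $x=y$.}

\emph{Ax3. Each $X\subseteq(x]_\alpha$ has a $\sqsubseteq_\alpha$-upper bound
$\bigsqcup_\alpha X\in(x]_\alpha$ which lies below every
$\sqsubseteq_\alpha$-upper bound of $X$ in $(x]_\alpha$, with respect to both
$\sqsubseteq_\alpha$ and $\leq$.}

\emph{Ax5. If $x_i\sqsubseteq_\alpha y_i$ for all $i\in I$, then
$\bigvee_i x_i\sqsubseteq_\alpha\bigvee_i y_i$.}

The omitted axiom Ax4 follows from Ax5. The category $\Mod'_m(\kappa)$
consists of the models and the functions that preserve every
$\sqsubseteq_\alpha$. In its subcategory $\Mod'_c(\kappa)$, the morphisms
preserve $\bigsqcup_\alpha$ of nonempty $\sqsubseteq_\alpha$-chains up to
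$=_\alpha$, and the objects satisfy Ax6, which says that the operations
$\bigvee:L^I\to L$ do so too. Products are formed pointwise, and
$\vee:L\times L\to L$ is a morphism in either category.

Let $x\sqsubseteq y$ mean that $x=y$, or that $x\sqsubseteq_\alpha y$ for the
least $\alpha$ with $x\neq_\alpha y$. For a morphism $f:L\times L'\to L$ and
$y\in L'$, the equation $x=f(x,y)$ has a $\sqsubseteq$-least solution
$f^\dagger y$, see \cite{ER}. We use three known facts.
\begin{itemize}
\item[(F1)] With this dagger, $\Mod'_m(\kappa)$ and $\Mod'_c(\kappa)$ are
iteration categories \cite[Section 4]{Es}.
\item[(F2)] If $f:L\to L$ is a morphism, $fz\sqsubseteq_\alpha z$ and
$f^\dagger\in(z]_\alpha$, then $f^\dagger\sqsubseteq_\alpha z$
\cite[Lemma 5.6]{Es}.
\item[(F3)] An identity in the cartesian operations and dagger holds in all
iteration categories iff it holds for least fixed points of monotonic
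functions on complete lattices, see \cite{BE} and \cite[Remark 4.1]{Es}.
\end{itemize}
In particular, by (F3), in any iteration category we may solve systems of
equations by elimination and flatten nested fixed points into one system.

\begin{lem}
\label{lem-order}
Let $L$ be a model and $x,y\in L$.
\begin{itemize}
\item[(a)] If $x\leq y$ and $y\in(x]_\alpha$, then $x\sqsubseteq_\alpha y$.
Hence $\leq$ is included in $\sqsubseteq$.
\item[(b)] If $\kappa=\alpha+1$ and $x\sqsubseteq_\alpha y$, then $x\leq y$.
\end{itemize}
\end{lem}

{\sl Proof.} For (a), let $z=\bigsqcup_\alpha\emptyset$ in $(x]_\alpha$. Then
$z\leq x$ and $z\sqsubseteq_\alpha y$, so
$x=x\vee z\sqsubseteq_\alpha x\vee y=y$ by Ax5. In (b), the relation
$=_\alpha$ is equality by Ax1 and Ax2. Thus $x=\bigsqcup_\alpha\{x\}\leq y$.
\eop

An \emph{iteration category with joins} is an iteration category with a
morphism $\vee_A:A\times A\to A$ for each object $A$, subject to the finitely
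many identities below. Here $u\vee v$ stands for
$\vee_A\circ\langle u,v\rangle$, and $\bot$ for $\mu x.x$.
\begin{itemize}
\item[(J1)] $\vee$ is associative, commutative and idempotent, with neutral
element $\bot$.
\item[(J2)] $\langle u,u'\rangle\vee\langle v,v'\rangle=
\langle u\vee v,u'\vee v'\rangle$.
\item[(J3)] $\mu x.(x\vee y)=y$.
\end{itemize}
We abbreviate the equation $u\vee v=v$ by $u\leq v$. In a model, the solutions
of $x=x\vee y$ are the elements $x\geq y$. So by (F1) and
Lemma~\ref{lem-order}(a), both $\Mod'_m(\kappa)$ and $\Mod'_c(\kappa)$ are
iteration categories with joins.

\begin{expl}
\label{expl-V}
{\rm
Let $V_\kappa$ be the chain
$$F_0<F_1<\cdots<F_\alpha<\cdots<0<\cdots<T_\alpha<\cdots<T_1<T_0
\qquad(\alpha<\kappa).$$
Put $x\sqsubseteq_\alpha y$ if $x=y$, or if $x,y\in[F_\alpha,T_\alpha]$ and
either $x=F_\alpha$, or $y=T_\alpha$, or neither element is an endpoint of
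this interval. Let $\neg F_\alpha=T_{\alpha+1}$, $\neg T_\alpha=F_{\alpha+1}$
and $\neg 0=0$, where $F_\kappa$ and $T_\kappa$ are read as $0$. For
$\kappa=\Omega$, the first uncountable ordinal, these are the truth values of
\cite{RW}, and the powers $V_\kappa^Z$ are objects of $\Mod'_c(\kappa)$
\cite{ER,Es}. The verification is the same for every $\kappa$. (For Ax5 and
Ax6, note that the $=_\alpha$-classes of $V_\kappa$ are closed intervals, so
that the quotient map preserves all suprema.)

A function between finite powers of $V_\kappa$ is a \emph{program function} if
each of its components is a finite join of finite meets of coordinates and
negated coordinates. These are the immediate consequence operations of finite
propositional logic programs with input and output atoms. They preserve each
$\sqsubseteq_\alpha$ since $\vee,\wedge,\neg$ do. They belong to
$\Mod'_c(\kappa)$ since, for finite $Z$, each $(x]_\alpha\subseteq V_\kappa^Z$
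has finitely many $=_\alpha$-classes.
}
\end{expl}

\section{Terms, graphs and nested simulations}
\label{sec-graphs}

We assume infinitely many \emph{sorts}, or object variables, and infinitely
many \emph{letters} $f:A_1\times\cdots\times A_k\to A$ for all $k\geq0$ and
all sorts $A_1,\ldots,A_k,A$. A morphism variable whose target is a product is
treated as a tuple of letters. \emph{Terms} are built from letters, identity
morphisms, projections, morphisms into $\one$ and the constants $\vee_A$ by
composition, pairing and dagger. An \emph{identity} is an equation between two
terms of the same type. Its \emph{instances} arise by substituting finite
products of sorts for sorts and terms for letters.

A \emph{graph} over the sorted \emph{inputs} $y_1,\ldots,y_l$ is a finite set
of sorted \emph{states} in which each state $p$ has a finite set $D(p)$ of
\emph{summands}. A summand of $p$ is a well-sorted expression
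$f(p_1,\ldots,p_k)$ of the sort of $p$, where the $p_i$ are states and the
\emph{head} $f$ is a letter or an input. Inputs have arity $0$. In a
\emph{pregraph}, a state may also have states of its own sort as summands, and
these are called \emph{links}. The \emph{closure} of a pregraph is the graph
in which $p$ receives all non-link summands of the states reachable from $p$
by zero or more links.

Suppose that the sorts and letters are interpreted in an iteration category
with joins. The \emph{system} of a pregraph has a variable $x_p$ for each
state $p$. The equation for $x_p$ has on its right side the join of the
summands of $p$, with each state $q$ replaced by $x_q$; the empty join is
$\bot$. The \emph{value} $\val p$ is the $p$-component of the dagger of the
system. It is denoted by a term.

Conversely, each term has a pregraph with one input for each factor of its
source and one \emph{output} state for each factor of its target. A letter $f$
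gives an output with the single summand $f(p_1,\ldots,p_k)$, where
$D(p_i)=\{y_i\}$. The other basic terms give outputs whose summands are the
appropriate inputs. Pairing is disjoint union. For $s\circ t$, we take the
disjoint union and replace each input of $s$ by a link to the corresponding
output of $t$. For $t^\dagger$, we replace each bound input by a link to the
corresponding output. The \emph{graph of a term} is the closure of this
pregraph. Note that each occurrence of a letter contributes just one summand,
which may be shared by several states.

States of different graphs are compared in their disjoint union. Given a
relation $R$ between states of equal sort, we say that $f(p_1,\ldots,p_k)$ is
\emph{$R$-matched} by $f(q_1,\ldots,q_k)$ if $p_i\,R\,q_i$ for all $i$. We
call $R$ a \emph{simulation} if $p\,R\,q$ implies that every summand of $p$ is
$R$-matched by a summand of $q$. \emph{Bisimilarity} is the largest symmetric
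simulation. The next fact is a many-sorted form of the axiomatization of
bisimilarity in \cite{BET}. We include the short proof.

\begin{prop}
\label{prop-graph}
The following hold in every iteration category with joins.
\begin{itemize}
\item[(a)] The above constructions on pregraphs induce pairing, composition
and dagger on the values of the outputs, and closure does not change values.
Hence each term equals the tuple of the values of the outputs of its graph.
\item[(b)] Bisimilar states have equal values.
\end{itemize}
\end{prop}

{\sl Proof.} The first assertion of (a) follows from (J1), (J2) and (F3), with
$\vee$ and $\bot$ regarded as letters. For closure, write the system as
$x=K(x)\vee E(x)$, where $K$ collects the links. Its dagger is
$\mu x.\mu z.(K(z)\vee E(x))$. Let us solve $z=K(z)\vee w$ by elimination.
Each equation encountered has the form $z_p=e$ or $z_p=z_p\vee e$, where $e$
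is a finite join of other variables, and in view of (J3) its solution is $e$.
Thus the $p$-component of $\mu z.(K(z)\vee w)$ is a join of certain $w_q$,
independent of the category. Evaluation in the two-element lattice shows that
these $q$ are the states reachable from $p$ by links. This proves (a).

For (b), let the pattern of $f(p_1,\ldots,p_k)$ consist of $f$ and the list of
the bisimilarity classes of the $p_i$. Bisimilar states have the same set of
patterns. Choose $c$ large. By (J1), each right side can be written as a join
of exactly $c$ summands of each pattern occurring in it, with repetitions, and
with the order of the patterns and the bracketing fixed. The right sides of
bisimilar states then differ only by replacing variables with variables of
bisimilar states. On complete lattices, the least solution of such a system is
constant on bisimilarity classes for any monotonic interpretation of the
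letters and of $\vee$ and $\bot$, because all its transfinite approximations
are. Now apply (F3). \eop

We recall the \emph{nested simulation preorders} of \cite{GV}. Let
$p\ns_0 q$ for all states of equal sort, and let $\ns_{n+1}$ be the largest
simulation whose converse is included in $\ns_n$. Thus $p\ns_{n+1}q$ iff
$q\ns_n p$ and each summand of $p$ is $\ns_{n+1}$-matched by a summand of $q$.
Write $p\approx_n q$ if $p\ns_n q\ns_n p$. By induction, $\ns_{n+1}$ is a
preorder that contains bisimilarity and is included in $\approx_n$. On a graph
with $k$ states, $\ns_{n+1}$ equals $\ns_n$ for some $1\leq n\leq k^2$. This
relation is then a symmetric simulation, so it is bisimilarity.

When $\kappa$ is infinite, we let $\approx_\kappa$ denote bisimilarity. For
terms, $s\approx_\kappa t$ means that corresponding outputs of their graphs
are related by $\approx_\kappa$.

Given states $p,q$ and a unary letter $h$, let $q\vee p$ be a new state with
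the summands $D(q)\cup D(p)$, and let $h(p)$ also denote a new state with the
single summand $h(p)$.

\begin{lem}
\label{lem-absorb}
If $p\ns_n q$, then $q\vee p\approx_n q$ and $h(q)\ns_{n+1}h(q\vee p)$.
\end{lem}

{\sl Proof.} We show by induction on $n$ that $q\vee p\ns_n q$ and
$q\ns_{n+1}q\vee p$. The second relation follows from the first, as
$D(q)\subseteq D(q\vee p)$. The first is trivial for $n=0$. For $n>0$, the
summands of $q\vee p$ are $\ns_n$-matched in $q$, and $q\ns_{n-1}q\vee p$ by
the induction hypothesis. Finally, an immediate induction shows that $h$
preserves every $\ns_i$. \eop

\section{The identities of dagger and join}
\label{sec-identities}

In this section we prove the following characterization.

\begin{thm}
\label{thm-main}
Let $\kappa$ be a nonzero ordinal. The following conditions are equivalent for
an identity $s=t$.
\begin{itemize}
\item[(i)] It holds in $\Mod'_m(\kappa)$.
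\item[(ii)] It holds in $\Mod'_c(\kappa)$.
\item[(iii)] It holds whenever the sorts are interpreted as finite powers of
$V_\kappa$ and the letters as program functions.
\item[(iv)] $s\approx_\kappa t$.
\end{itemize}
\end{thm}

We call such an identity \emph{$\kappa$-valid}. Our first lemma describes the
effect of adding to a recursion a summand that is dominated, one stratum
earlier, by its solution.

\begin{lem}
\label{lem-add}
Let $M:L\to L$ be in $\Mod'_m(\kappa)$, let $w\in L$, and let $n<\kappa$ be
finite. If $n=0$ or $w\sqsubseteq_{n-1}M^\dagger$, then
$M^\dagger\sqsubseteq_n\mu x.(M(x)\vee w)$.
\end{lem}

{\sl Proof.} Put $a=M^\dagger$ and $b=\mu x.(M(x)\vee w)$. Trivially
$b\in(a]_0$. Suppose that $i\leq n$ and $b\in(a]_i$. Then
$Mb\in(Ma]_i=(b]_i$ and $Mb\leq Mb\vee w=b$. Hence $Mb\sqsubseteq_i b$ by
Lemma~\ref{lem-order}(a), and $a\sqsubseteq_i b$ by (F2). If $i<n$, we also
have $w\sqsubseteq_i a$, so that $Ma\vee w=a\vee w\sqsubseteq_i a$. Applied to
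$x\mapsto M(x)\vee w$, (F2) now gives $b\sqsubseteq_i a$. Thus
$b\in(a]_{i+1}$, and the lemma follows by induction on $i$. \eop

In any iteration category with joins, define relations $\gp_n$ between
morphisms $u,v:Y\to A$ as follows. The relation $u\gp_0v$ always holds, and
$u\gp_{n+1}v$ iff there are $M:B\times Y\to B$, $w:Y\to B$ and $r:B\to A$ with
$$w\gp_n\mu x.M(x),\qquad u=r\circ\mu x.M(x),\qquad
v=r\circ\mu x.(M(x)\vee w).$$
Clearly $u\gp_n v$ implies $g\circ u\gp_n g\circ v$. Consider the rule
\begin{equation}
u\gp_n v\quad\Rightarrow\quad u\leq v. \tag{R$_n$}
\end{equation}
Once the definition of $\gp_n$ is unwound, this is a single implication with
finitely many equations as premises. It is a version with recursion of the
conditional axioms used for constrained simulations on finite processes, cf.\
\cite{FGPR}.

\begin{lem}
\label{lem-sound}
For finite $n\geq1$, the rule {\rm(R$_n$)} holds in $\Mod'_m(n)$.
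\end{lem}

{\sl Proof.} By Lemma~\ref{lem-add} and induction on $i<n$, if $u\gp_{i+1}v$
then $uy\sqsubseteq_i vy$ for all $y$. Take $i=n-1$ and use
Lemma~\ref{lem-order}(b). \eop

Let $R$ be a simulation on a graph $G$. For $r=(p,q)\in R$, write $r^-=p$ and
$r^+=q$. The graph $G_R$ has the elements of $R$ as states, and
$f(r_1,\ldots,r_k)\in D(r)$ iff
$$f(r_1^-,\ldots,r_k^-)\in D(r^-)\quad\mbox{and}\quad
f(r_1^+,\ldots,r_k^+)\in D(r^+).$$
As $R$ is a simulation, every summand of $r^-$ arises in this way from a
summand of $r$. Hence $r$ is bisimilar to $r^-$.

\begin{lem}
\label{lem-derive}
If $p\ns_n q$, then $\val p\gp_n\val q$ in every iteration category with
joins.
\end{lem}

{\sl Proof.} Let $u_n$ and $v_n$ be the tuples of the values $\val p$ and
$\val q$, respectively, indexed by all pairs $p\ns_n q$ of the given graph
$G$. It suffices to prove $u_n\gp_n v_n$. This is trivial for $n=0$. Assume it
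for $n$, let $R$ be $\ns_{n+1}$, and let $x=M(x)$ be the system of $G_R$. By
Proposition~\ref{prop-graph},
$$\mu x.M(x)=u_{n+1}.$$
In the disjoint union of $G_R$ and $G$, add to each $r\in R$ the summands of
$r^+$. The tuple of the values of the states $r$ becomes
$\mu x.(M(x)\vee v_{n+1})$, and each $r$ is now bisimilar to $r^+$. Therefore
$$\mu x.(M(x)\vee v_{n+1})=v_{n+1}.$$
Since the converse of $R$ is included in $\ns_n$, there is a tupling of
projections $\rho$ with $v_{n+1}=\rho\circ u_n$ and $u_{n+1}=\rho\circ v_n$.
Hence $v_{n+1}\gp_n u_{n+1}$. Taking $w=v_{n+1}$ in the definition, we get
$u_{n+1}\gp_{n+1}v_{n+1}$. \eop

For the converse we adapt the modal characterization of nested simulations
from \cite{GV}, and let logic programs evaluate a distinguishing formula.

\begin{lem}
\label{lem-refute}
Let $p,q$ be states of equal sort with $p\not\approx_\kappa q$. Then
$\val p\neq\val q$ under some interpretation of the sorts as finite powers of
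$V_\kappa$ and of the letters as program functions.
\end{lem}

{\sl Proof.} There is a finite $n$ with $1\leq n\leq\kappa$ and
$p\not\approx_n q$. Define \emph{formulas} inductively as expressions
$f(\Lambda_1,\ldots,\Lambda_k)$, where $f$ is a letter or an input of arity
$k$ and each $\Lambda_i$ is a finite set of \emph{literals}, that is, of
formulas $\psi$ and negated formulas $\neg\psi$. This formula is true at a
state if the state has a summand $f(p_1,\ldots,p_k)$ such that all members of
$\Lambda_i$ are true at $p_i$, for each $i$. The \emph{depth} of a literal is
the greatest number of nested negations in it.

Let $p'\,R_j\,q'$ if $p',q'$ have equal sort and all literals of depth at most
$j$ that are true at $p'$ are true at $q'$. Then $R_j$ is a simulation.
Indeed, suppose that $f(p_1,\ldots,p_k)\in D(p')$ has no $R_j$-match in
$D(q')$. For each $f(q_1,\ldots,q_k)\in D(q')$, choose an index $i$ and a
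literal of depth at most $j$ that is true at $p_i$ and false at $q_i$, and put
it in $\Lambda_i$. The resulting formula is true at $p'$ and false at $q'$.
Moreover, passing to complementary literals shows that the converse of
$R_{j+1}$ is included in $R_j$. By induction, $R_j$ is included in
$\ns_{j+1}$. So some formula $\varphi$ of depth less than $n$ is true at
exactly one of $p$ and $q$.

Let $Z$ be the set of subformulas of $\varphi$, and interpret every sort as
$V_\kappa^Z$. For $x\in V_\kappa^Z$, put $x(\neg\psi)=\neg x(\psi)$. Interpret
each letter or input $f$ by
$$f(x_1,\ldots,x_k)(\psi)=
\begin{cases}
\bigwedge_{i}\bigwedge_{\ell\in\Lambda_i}x_i(\ell)
 & \mbox{if } \psi=f(\Lambda_1,\ldots,\Lambda_k),\\
F_0 & \mbox{if $\psi$ has a different head.}
\end{cases}$$
We claim that for every state $p'$ and every $\psi\in Z$ of depth $d$, the
element $\val{p'}(\psi)$ lies in $\{T_0,\ldots,T_d\}$ if $\psi$ is true at
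$p'$, and in $\{F_0,\ldots,F_d\}$ otherwise. Since the values solve the
system, this follows by induction on $\psi$: meets and joins treat these two
sets as the classical truth values, and negation changes the sign and raises
the index by one. All indices stay below $n\leq\kappa$. Hence
$\val p(\varphi)\neq\val q(\varphi)$. \eop

{\sl Proof of Theorem~\ref{thm-main}.} Clearly (i) implies (ii), and (ii)
implies (iii) by Example~\ref{expl-V}. Proposition~\ref{prop-graph}(a) allows
us to replace the terms by the outputs of their graphs. Then (iii) implies
(iv) by Lemma~\ref{lem-refute}. For infinite $\kappa$, (iv) implies (i) by
Proposition~\ref{prop-graph}(b). For finite $\kappa=n$, if $p\approx_n q$ then
$\val p\leq\val q\leq\val p$ by Lemma~\ref{lem-derive} and (R$_n$), and this
rule holds by Lemma~\ref{lem-sound}. \eop

The proof also gives the following.

\begin{cor}
\label{cor-axioms}
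For infinite $\kappa$, an identity is $\kappa$-valid iff it holds in all
iteration categories with joins. For finite $n\geq1$, it is $n$-valid iff it
holds in all iteration categories with joins that satisfy {\rm(R$_n$)}.
\end{cor}

In particular, take $\kappa=\Omega$. Under the semantics of \cite{RW}, the
laws for combining finite programs by pairing, composition, feedback and union
are precisely those of bisimilarity. For each $\kappa$, validity is decidable
in polynomial time when the types in the identity are written out, since the
graphs have polynomial size and the relations $\ns_n$ can be computed by
successive refinement.

\begin{expl}
{\rm
Let $p_1=h(\bot)$, $q_1=h(y)$, $p_{n+1}=h(q_n)$ and $q_{n+1}=h(q_n\vee p_n)$.
Then $p_n\leq q_n$ is $\kappa$-valid iff $\kappa\leq n$. Indeed,
$q_n\vee p_n\approx_n q_n$ by Lemma~\ref{lem-absorb}. On the other hand,
$q_n\vee p_n\ns_{n+1}q_n$ fails. For $n=1$ it would give $y\ns_1\bot$, and for
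$n>1$ it would give $q_{n-1}\vee p_{n-1}\ns_n q_{n-1}$. Thus the sets of
$n$-valid identities strictly decrease with $n$, and their intersection is the
set of $\omega$-valid identities.
}
\end{expl}

\section{One and two strata}
\label{sec-two}

For $n=1,2$, the rule (R$_n$) may be replaced in Corollary~\ref{cor-axioms} by
an identity:
\begin{align}
f(\bot,y)&\leq f(x,y), && f:B\times Y\to A, \tag{N$_1$}\\
\mu x.f(x,y)&\leq\mu x.(f(x,y)\vee f(\bot,y)), && f:A\times Y\to A.
\tag{N$_2$}
\end{align}
The case $n=1$ is essentially the result of \cite{EsSup}.

\begin{thm}
\label{thm-two}
Let $n\in\{1,2\}$. An identity is $n$-valid iff it holds in all iteration
categories with joins that satisfy {\rm(N$_n$)}.
\end{thm}

{\sl Proof.} Since $\bot\sqsubseteq_0x$ in every model, (N$_1$) is $1$-valid
by Lemma~\ref{lem-order}(b). It implies (R$_1$), as is seen by taking
$f(z)=r(\mu x.(M(x)\vee z))$. This settles the case $n=1$.

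We have $f(\bot)\sqsubseteq_0f(f^\dagger)=f^\dagger$, so (N$_2$) is $2$-valid
by Lemmas~\ref{lem-add} and~\ref{lem-order}(b). For completeness, let $R$ be
the relation $\ns_2$ on a graph $G$. Let $u$ and $v$ be the tuples of the
values $\val{r^-}$ and $\val{r^+}$, $r\in R$. It suffices to derive $u\leq v$
from (N$_2$). We do so by constructing a morphism $g$ with
\begin{equation}
\label{eq-g}
g(\bot)=v,\qquad \mu x.g(x)=u,\qquad \mu x.(g(x)\vee v)=v.
\end{equation}

Define a graph $H$ over the inputs of $G$ and new inputs $x_r$, $r\in R$. Its
states are the pairs $[s,r]$ such that $r\in R$ and $s$ is a state of $G$ with
$s\ns_1r^-$. The state $[s,r]$ has the summand $x_r$. Its other summands,
called \emph{proper}, are all expressions $f([s_1,r_1],\ldots,[s_k,r_k])$
formed from states of $H$ such that $f(s_1,\ldots,s_k)\in D(s)$ in $G$ and
$f(r_1,\ldots,r_k)\in D(r)$ in $G_R$. Since $r^+\ns_1r^-$, each $[r^+,r]$ is a
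state. Let $g(x)$ be the tuple of the values of these states. We record three
properties of $H$.
\begin{itemize}
\item[(a)] Every $f(s_1,\ldots,s_k)\in D(s)$ comes from a proper summand of
$[s,r]$. To find one, choose a $\ns_1$-match in $D(r^-)$, and then an
$R$-match of the latter in $D(r^+)$.
\item[(b)] For every summand of $r^-$, the state $[r^+,r]$ has a proper
summand $f([s_1,r_1],\ldots,[s_k,r_k])$ such that the given summand is
$f(r_1^-,\ldots,r_k^-)$. To find one, choose an $R$-match in $D(r^+)$ and let
$s_i=r_i^+$.
\item[(c)] For each proper summand $f([s_1,r_1],\ldots,[s_k,r_k])$ of $[s,r]$,
we have $f(r_1^-,\ldots,r_k^-)\in D(r^-)$ and
$f(r_1^+,\ldots,r_k^+)\in D(r^+)$.
\end{itemize}

We now apply Proposition~\ref{prop-graph} three times. A graph for $g(\bot)$
is obtained by deleting the summands $x_r$. In it, $[s,r]$ is bisimilar to $s$
by (a). A graph for $\mu x.g(x)$ is obtained by replacing each $x_r$ with the
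proper summands of $[r^+,r]$. In it, $[s,r]$ is bisimilar to $r^-$ by (b) and
(c). A graph for $\mu x.(g(x)\vee v)$ is obtained by adjoining $G$ and
replacing each $x_r$ with the proper summands of $[r^+,r]$ together with
$D(r^+)$. In it, $[s,r]$ is bisimilar to $r^+$ by (c). In all three cases the
states $[r^+,r]$ serve as outputs, and (\ref{eq-g}) follows. \eop

\section{Three or more strata}
\label{sec-three}

We say that an identity has \emph{width at most $N$} if no letter occurs more
than $N$ times in it.

\begin{thm}
\label{thm-three}
Let $n\geq3$ and $N\geq2$ be integers. Some $n$-valid identity does not follow
from the axioms of iteration categories with joins together with all $n$-valid
identities of width at most $N$.
\end{thm}

Fix $n$ and $N$. Simulations $\nr_1,\ldots,\nr_n$ on a graph form a
\emph{narrow family} if the converse of $\nr_{i+1}$ is included in $\nr_i$ for
$1\leq i<n$, and for each state $x$ there are at most $N$ states $z$ with
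$x\nr_1z$. Clearly, $\nr_i$ is then included in $\ns_i$. We first show that
each use of an identity of width at most $N$ is witnessed by a narrow family,
however large the substituted terms are. Then we find a property of states
that narrow families preserve.

\begin{lem}
\label{lem-narrow}
Let $s=t$ be an $n$-valid identity of width at most $N$. Let $s',t':\one\to A$
be terms, where $A$ is a sort, such that $t'$ results from $s'$ by replacing a
subterm that is an instance of $s$ with the corresponding instance of $t$.
Then some graph has a narrow family and states $x\nr_n y$ that are bisimilar
to the outputs of $s'$ and $t'$, respectively.
\end{lem}

{\sl Proof.} We begin by absorbing the context of the subterm into the
identity, one operation at a time. If the operation is composition or pairing
with another term, we apply it to both $s$ and $t$, with a tuple of fresh
letters in place of that term. If it is dagger, we pass to
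$(e'\circ s\circ e)^\dagger=(e'\circ t\circ e)^\dagger$. Here $e,e'$ are
tuples of fresh letters that give the terms a type $B\times Y\to B$ with fresh
sorts $B,Y$, and they are instantiated by identity morphisms. These changes
preserve $n$-validity, and each fresh letter occurs twice. Finally, we compose
with fresh letters once more on both ends. We may thus assume that $s'=t'$ is,
up to composition with identity morphisms, an instance of $s=t$ under a
substitution $\theta$, that $s$ and $t$ have source $\one$, and that
$s=g_0\circ s_0$ and $t=g_0\circ t_0$ for a letter $g_0$ with
$g_0\theta=\id_A$.

Let $\Gamma$ be the disjoint union of the graphs of $s$ and $t$. It has no
inputs, and at most $N$ summands with any given head. Each of its two outputs
has a single summand, say $\sigma_0$ and $\tau_0$, with head $g_0$. For
summands of $\Gamma$, write $\sigma\ns_i\tau$ if $\sigma$ is $\ns_i$-matched
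by $\tau$. By Theorem~\ref{thm-main}, $\sigma_0\ns_n\tau_0$.

For a letter $g:A_1\times\cdots\times A_k\to B$ of $\Gamma$, let $G_g$ be the
graph of $g\theta$. Its inputs are indexed by the pairs $(l,j)$, where $j$ is
a position in the product $A_l\theta$. Its outputs $o_{g,j}$ are indexed by
the positions $j$ in $B\theta$. We form a pregraph whose states are the pairs
$(\sigma,c)$, where $\sigma=g(p_1,\ldots,p_k)$ is a summand of $\Gamma$ and
$c$ is a state of $G_g$. The state $(\sigma,c)$ has
\begin{itemize}
\item the summand $f((\sigma,c_1),\ldots,(\sigma,c_r))$ for each
$f(c_1,\ldots,c_r)\in D(c)$ that is not an input, and
\item a link to $(\sigma',o_{g',j})$ whenever the input $(l,j)$ is in $D(c)$
and $\sigma'\in D(p_l)$ has head $g'$.
\end{itemize}
Let $I$ be its closure. Put $x=(\sigma_0,o)$ and $y=(\tau_0,o)$, where $o$ is
the output of $G_{g_0}$.

The system of this pregraph is obtained from that of $\Gamma$ by using one
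variable for each summand instead of each state, applying $\theta$, and
flattening the nested fixed points. Hence $\val x=s'$ and $\val y=t'$ in all
iteration categories with joins. By Lemma~\ref{lem-refute} with
$\kappa=\omega$, the states $x$ and $y$ are bisimilar to the outputs of $s'$
and $t'$.

Let $\nr_i$ consist of the pairs $((\sigma,c),(\tau,c))$ with
$\sigma\ns_i\tau$. Then $x\nr_n y$, the converse of $\nr_{i+1}$ is included in
$\nr_i$, and each state is $\nr_1$-related to at most $N$ states. It remains
to see that $\nr_i$ is a simulation on $I$. Suppose that
$\sigma=g(p_1,\ldots,p_k)\ns_i\tau=g(q_1,\ldots,q_k)$. In the pregraph, each
non-link summand of $(\sigma,c)$ is matched by its copy in $(\tau,c)$.
Consider a link from $(\sigma,c)$ to $(\sigma',o_{g',j})$, with
$\sigma'\in D(p_l)$. As $p_l\ns_i q_l$, there is $\tau'\in D(q_l)$ with
$\sigma'\ns_i\tau'$. So $(\tau,c)$ has a link to the related state
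$(\tau',o_{g',j})$. Induction on the length of a sequence of links completes
the proof. \eop

Let $m=N+1$. We use one sort, unary letters
$a_1,\ldots,a_m,b,c_1,\ldots,c_m,h$ and a nullary letter $d$. Let $O$ be a
state without summands, let $D(U)=\{d\}$, and put
$K=\{c_1(U),\ldots,c_m(U)\}$. Define further states as follows, where $l$
ranges over $1,\ldots,m$:
\begin{eqnarray*}
D(P)&=&K\cup\{c_l(O)\}_l\cup\{a_l(P)\}_l\cup\{b(P)\},\\
D(Q)&=&K\cup\{c_l(O)\}_l\cup\{a_l(Q)\}_l\cup\{b(Q),b(S_0)\},\\
D(S_0)&=&K\cup\{a_l(S_l)\}_l\cup\{b(S_0)\},\\
D(S_j)&=&K\cup\{c_j(O)\}\cup\{a_l(S_j)\}_l\cup\{b(S_j)\}
\qquad(1\leq j\leq m).
\end{eqnarray*}
Let $W=\{P,Q,S_0,\ldots,S_m\}$. After adding the pairs $(O,O)$ and $(U,U)$,
each of the relations
$$(W\times W)\cup\{(O,U)\},\qquad W\times\{P\},\qquad\{(P,Q)\}$$
is a simulation. The converse of the second is included in the first, and the
converse of the third in the second. Hence $P\ns_3Q$.

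For a state $x$ of any graph, let $\mk(x)$ be the set of those $j$ for which
$x$ has a summand $c_j(z)$ with $D(z)=\emptyset$. If $z\ns_2z'$ and
$D(z)=\emptyset$, then $D(z')=\emptyset$. So $x\ns_2y$ implies
$\mk(x)\subseteq\mk(y)$, and $x\ns_3y$ implies $\mk(x)=\mk(y)$.

A \emph{step} leads from $x$ to $x'$ if $b(x')$ or some $a_l(x')$ is in
$D(x)$. From now on, paths and reachability refer to steps. We call $x$
\emph{full} if $\mk(x)=\{1,\ldots,m\}$, \emph{pure} if all states reachable
from $x$ are full, and \emph{good} if some pure state is reachable from $x$.
Thus $P$ is pure and $Q\vee P$ is good, while $Q$ is not good.

The idea of the next proof is that each passage through $S_0$ creates a new
state that must go on simulating a pure state. We choose its mark only after
it has been created.

\begin{lem}
\label{lem-good}
Suppose that $x\nr_3y$ in a narrow family and that $y\ns_3Q$. If $x$ is good,
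then so is $y$.
\end{lem}

{\sl Proof.} Say that a state $z$ has \emph{type} $X$ if $z\ns_3X$. Every
state reachable from $y$ has one of the types $Q,S_0,\ldots,S_m$. The type is
determined by $\mk$, and the state is full iff its type is $Q$. A step from
type $Q$ leads to type $Q$ or $S_0$. For $j\geq1$, a step from type $S_j$
leads to type $S_j$. A state $z$ of type $S_0$ has an $a_j$-step for each $j$,
because $S_0\ns_2z$, and any such step leads to type $S_j$.

Assume that $y$ is not good. We show by induction on $k\leq m$ that there are
a pure state $x_k$, a state $y_k$ reachable from $y$, and states
$z_1,\ldots,z_k$ of types $S_1,\ldots,S_k$ such that
$$x_k\nr_3y_k\qquad\mbox{and}\qquad x_k\nr_1z_j\quad(1\leq j\leq k).$$
For $k=0$, take a path from $x$ to a pure state and match it from $y$ using
$\nr_3$.

Let $k>0$. Since $x_{k-1}$ is full, so is $y_{k-1}$. But $y_{k-1}$ is not
pure, as $y$ is not good. Take a shortest path from $y_{k-1}$ to a state that
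is not full. That state has type $S_0$, so we can extend the path by an
$a_k$-step to a state $w$ of type $S_k$. Since $y_{k-1}\nr_2x_{k-1}$, this
path is matched by a path from $x_{k-1}$ to a state $x_k$ with $w\nr_2x_k$.
Then $x_k$ is pure and $x_k\nr_1w$. Now match the path from $x_{k-1}$ to $x_k$
from $y_{k-1}$ using $\nr_3$, and from each of $z_1,\ldots,z_{k-1}$ using
$\nr_1$. This yields $y_k$ and new states $z_1,\ldots,z_{k-1}$ of the same
types as before. Together with $z_k=w$, they satisfy the claim for $k$.

For $k=m$, the states $z_1,\ldots,z_m$ are distinct, since $\mk(z_j)=\{j\}$.
As $m>N$, this contradicts narrowness. \eop

To pass from three to $n$ strata, put $p_3=P$, $q_3=Q$, and
$$p_{i+1}=h(q_i),\qquad q_{i+1}=h(q_i\vee p_i)\qquad(i\geq3).$$
By Lemma~\ref{lem-absorb}, $p_i\ns_i q_i$ and $q_i\vee p_i\approx_i q_i$. Call
a state \emph{$3$-good} if it is good, and \emph{$(i+1)$-good} if it has a
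summand $h(x')$ such that $x'$ is not $i$-good. These properties are invariant
under bisimilarity. By induction on $i$, the state $q_i\vee p_i$ is $i$-good
and $q_i$ is not.

\begin{lem}
\label{lem-igood}
Suppose that $3\leq i\leq n$, that $x\nr_i y$ in a narrow family, and that
$y\ns_i q_i$. If $x$ is $i$-good, then so is $y$.
\end{lem}

{\sl Proof.} The case $i=3$ is Lemma~\ref{lem-good}. Assume the claim for some
$i<n$. Let $x\nr_{i+1}y\ns_{i+1}q_{i+1}$, and let $h(x')\in D(x)$, where $x'$
is not $i$-good. Choose $h(y')\in D(y)$ with $x'\nr_{i+1}y'$. Matching $h(y')$
in $q_{i+1}$ gives $y'\ns_{i+1}q_i\vee p_i$, whence $x'\ns_i q_i$. Also
$y'\nr_i x'$. If $y'$ were $i$-good, then so would be $x'$, by the induction
hypothesis. Thus $y'$ is not $i$-good, and $y$ is $(i+1)$-good. \eop

{\sl Proof of Theorem~\ref{thm-three}.} The identity
$\val{q_n\vee p_n}=\val{q_n}$ is $n$-valid. Suppose that it follows from the
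stated identities. By the completeness of equational logic, its two sides are
connected by a finite sequence of terms, each obtained from the previous one
by applying one of these identities, in either direction, to a subterm. All
the identities are $n$-valid. So by Theorem~\ref{thm-main}, the output of
every term in the sequence is $\approx_n$-equivalent to $q_n$.

The first output is $n$-good. An application of an axiom of iteration
categories with joins preserves this property, since it does not change the
bisimilarity class of the output. An application of an $n$-valid identity of
width at most $N$ preserves it by Lemmas~\ref{lem-narrow}
and~\ref{lem-igood}. Hence $q_n$ is $n$-good, a contradiction. \eop

Every finite set of identities has bounded width. Combining
Theorem~\ref{thm-three} with Corollary~\ref{cor-axioms} and
Theorem~\ref{thm-two}, we obtain:

\begin{cor}
\label{cor-basis}
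Let $\kappa$ be a nonzero ordinal. The $\kappa$-valid identities are
axiomatized by the axioms of iteration categories together with finitely many
further identities iff $\kappa=1$, $\kappa=2$ or $\kappa$ is infinite.
\end{cor}

\section{Conclusion}

In the presence of join, the identities of the categories $\Mod'_m(\kappa)$
and $\Mod'_c(\kappa)$ determine $\kappa$ when it is finite. Each stratum
corresponds to one level of nested simulation, and all infinite ordinals give
bisimilarity. Relative to iteration categories with joins, no further axiom is
needed for infinitely many strata, and one identity suffices for one or two
strata. For any other finite number of strata, one implication suffices but no
finite set of identities does. We have not determined the identities that hold
when meet is added to the language as well.

\begin{thebibliography}{99}

\bibitem{AFGI}
L. Aceto, W. Fokkink, R. van Glabbeek and A. Ing\'olfsd\'ottir,
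Nested semantics over finite trees are equationally hard,
\emph{Information and Computation}, 191(2004), 203--232.

\bibitem{BE}
S. L. Bloom and Z. \'Esik, \emph{Iteration Theories}, Springer, 1993.

\bibitem{BET}
S. L. Bloom, Z. \'Esik and D. Taubner,
Iteration theories of synchronization trees,
\emph{Information and Computation}, 102(1993), 1--55.

\bibitem{CE}
A. Carayol and Z. \'Esik,
An analysis of the equational properties of the well-founded fixed point,
arXiv:1511.09423.

\bibitem{CCR}
A. Charalambidis, G. Chatziagapis and P. Rondogiannis,
A fixed point theorem on lexicographic lattice structures,
in: \emph{LICS 2020}, ACM, 2020.

\bibitem{EsSup}
Z. \'Esik, Axiomatizing the least fixed point operation and binary supremum,
in: \emph{CSL 2000}, LNCS 1862, Springer, 2000, 302--316.

\bibitem{Es}
Z. \'Esik, Equational properties of stratified least fixed points,
arXiv:1410.8111.

\bibitem{EsRep}
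Z. \'Esik, A representation theorem for stratified complete lattices,
arXiv:1503.05124.

\bibitem{ER}
Z. \'Esik and P. Rondogiannis,
A fixed point theorem for non-monotonic functions,
\emph{Theoretical Computer Science}, 574(2015), 18--38.

\bibitem{FGPR}
D. de Frutos Escrig, C. Gregorio-Rodr\'{\i}guez, M. Palomino and
D. Romero Hern\'andez,
Unifying the linear time-branching time spectrum of process semantics,
arXiv:1304.6574.

\bibitem{GV}
J. F. Groote and F. Vaandrager,
Structured operational semantics and bisimulation as a congruence,
\emph{Information and Computation}, 100(1992), 202--260.

\bibitem{Levy}
P. B. Levy, Characterizing recursive programs up to bisimilarity,
in: \emph{7th Workshop on Fixed Points in Computer Science (FICS 2010)},
47--52.

\bibitem{RW}
P. Rondogiannis and W. W. Wadge,
Minimum model semantics for logic programs with negation-as-failure,
\emph{ACM Transactions on Computational Logic}, 6(2005), 441--467.

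\end{thebibliography}

\end{document}
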